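\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\staketime}{\tau_{\text{stake}}}
\newcommand{\lendtime}{\tau_{\text{lend}}}

\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A yield peg or a duopoly: limits of monetary policy\\ in a Markowitz model of staking and on-chain lending}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proof of Stake (PoS) networks compete for their own tokens with on-chain lending contracts.
Chitra modeled this competition with $n$ Markowitz agents who have random risk preferences, and argued that well-calibrated block rewards keep enough tokens staked.
Byzantine fault tolerance also requires that no validator own a third of the stake.
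We determine how far monetary policy can meet this second requirement, in a continuous-time version of that model with pro rata rewards and price-taking agents who see current yields.
Suppose that staking and lending each retain a fixed fraction of the supply.
We prove that, with probability tending to one as $n\to\infty$, every policy has one of two outcomes.
Either the spread between the two yields is square integrable and all $n$ agents keep a positive share, or the combined share of the two richest agents comes arbitrarily close to one.
If borrowing demand is unpredictable, then every deterministic supply schedule, and every uniformly Lipschitz family of reward curves posted in advance, has the second outcome.
Some validator then holds at least $1/2-\eta$ of the stake for all but $O(\log T)$ of the time up to $T$, for any fixed $\eta>0$.
A construction shows that $1/2$ is the right constant.
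If the condition on the two pools is replaced by linear growth of the yield that holders forgo, then the largest attainable number of survivors has expectation $\Theta(\log n)$.
\end{abstract}

\section{Introduction}
A token in a Proof of Stake (PoS) network can be staked, which secures the ledger, or deposited in a lending contract, which does not.
Chitra \cite{chitra} observed that the two uses compete.
In his model, each of $n$ agents holds a Markowitz portfolio of staked and lent tokens, with risk parameters drawn once from exponential distributions.
His analysis and simulations indicate that lending drains the stake of a deflationary network, and he recommends block rewards that stay above expected lending yields.
Chitra and Kulkarni \cite{ck} later showed that redistributing extractable value can also avert equilibria in which nobody stakes.

These results concern how many tokens are staked.
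Consensus also depends on who stakes them, since one validator with a third of the stake defeats a Byzantine fault tolerant protocol.
It is natural to hope that a better reward schedule would control both quantities.
In this paper, we show that in a large population with a lasting lending market, a schedule can do so only by pegging the staking yield to the lending rate.
A money supply that is fixed in advance cannot hold such a peg against random borrowing demand.

\subsection*{From the Amount Staked to the Distribution of Stake}
When everyone stakes everything, rewards cause no drift in ownership: shares are martingales \cite{rs}, and they concentrate only through luck in the block lottery \cite{fanti}.
Several papers study what happens once holders have other options.
Chitra and Evans \cite{ce} find that staking derivatives can reduce inequality.
Tang and Yao \cite{ty} give conditions under which a participant who trades optimally accumulates stake.
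Ferraioli et al.\ \cite{ferraioli} prove centralization for policies that favor more capable validators.
The closest work is that of Perepelitsa \cite{p1,p2}, in which a class of investors displaces a class of consumers from staking.
His investors in \cite{p1} hold portfolios of staked tokens and an outside asset, but there are only two classes, and the issuance curve is Ethereum's.
Our bounds concern $n$ different agents, hold for all issuance rules at once, and are matched by constructions.
We know of no earlier bound of this kind.

The mechanism is market selection \cite{be}.
Let $u$ be the staking yield minus the lending rate.
An unconstrained Markowitz agent stakes a fraction $a+bu$ of her wealth, and so earns $au+bu^2$ above the lending rate.
Relative wealth then depends on the past only through $\int u$ and $\int u^2$.
That at most two agents can persist in such a linear system is an instance of competitive exclusion.
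The argument is due to Volterra and Levin \cite{levin}, and the idea that variance acts as a second resource is due to Levins \cite{levins}.
We use it in Lemma~\ref{lem:window}.

However, agents cannot stake less than nothing or more than everything.
Their responses saturate, and nonlinear responses are a classical way for exclusion to fail \cite{am}.
It does fail here: we construct a population in general position in which everyone survives a fluctuating spread.
The main work is to prove that, for Chitra's random population, no policy can exploit saturation while both pools remain of constant size.
We show that wealth is driven into a small cluster of nearly identical agents, and that the size of the two pools then keeps this whole cluster away from its constraints.

Call an agent a survivor if her share of the supply stays bounded away from zero.
The table summarizes our results for the random population, under the assumptions of \S\ref{sec:ass}.
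Its first two rows hold with probability tending to one as $n\to\infty$, for fixed $\delta>0$.
\begin{center}
\begin{tabular}{lll}
\hline
Size of the two pools & Spread & Number of survivors\\
\hline
each at least $\delta$ & $\int u^2<\infty$ & $n$ (Claim~\ref{cl:main})\\
each at least $\delta$ & $\int u^2=\infty$ & at most $2$, attained (Claims~\ref{cl:main}, \ref{cl:half})\\
unrestricted & forgone yield grows linearly & at best $\Theta(\log n)$ in expectation (Claim~\ref{cl:log})\\
\hline
\end{tabular}
\end{center}
We describe the model in \S\ref{sec:model}, state the main results in \S\ref{sec:formal}, and test their hypotheses in \S\ref{sec:relax}.
Notation is collected in Appendix~\ref{app:notation}, and the proofs follow it.

\section{Protocol Assumptions}\label{sec:ass}
We take the agents, their risk parameters and the lending curve from \cite{chitra}.
The points at which we depart from that paper are noted after each assumption.

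\begin{assumption}[Identity]
There is a fixed set of $n$ agents, each with positive initial wealth. Every token that they hold is staked or lent. There is no slashing and no unbonding period.
\end{assumption}
Slashing occurs in \cite{chitra} with the same probability for all validators, and we omit it.
Initial wealth is otherwise arbitrary, and may be perfectly equal.

\begin{assumption}[Time]
Time is continuous, and rewards are paid in proportion to stake.
\end{assumption}
The model of \cite{chitra} has discrete blocks, each with one random winner.
We pay each validator her expected reward, so none of the concentration below is caused by luck.

\begin{assumption}[Competitive Behavior]\label{as:comp}
Agents observe the current staking yield and lending rate, take both as given, and hold the optimal Markowitz portfolio without short sales.
\end{assumption}
Agents in \cite{chitra} react to the previous step.
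That paper also derives the staking yield and then replaces it, in the portfolio problem, by the probability of winning a block.
We keep the yield, so that monetary policy directly influences portfolios.
We also keep the portfolio constraints, which \cite{chitra} imposes in simulations but drops in proofs.

\begin{assumption}[Interest]\label{as:int}
Borrowers are outside the set of agents. They buy the tokens that they owe in interest from the agents, in proportion to wealth.
\end{assumption}
We add this convention so that balances sum to the money supply.
Any other convention that scales all balances by a common factor gives the same dynamics for shares.

\section{Model}\label{sec:model}
\subsection{PoS Model}
Let $S_t$ be the money supply, $R_t=\dot S_t$ the reward rate and $\rho_t=R_t/S_t$ the inflation rate.
Agent $i$ owns a share $w_i(t)$ of the supply and stakes a fraction $p_i$ of it.
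The staked fraction of the supply, the staking yield and agent $i$'s share of the stake are
\[
z_t=\sum_i w_ip_i,\qquad y_t=\frac{\rho_t}{z_t},\qquad \sigma_i(t)=\frac{w_ip_i}{z_t}.
\]

\subsection{Lending Model}
Borrowing demand is $k_tS_t$, with $k_t>0$.
The lending rate is $\gamma_t=\Gamma(k_t,z_t)$, where
\[
\Gamma(k,z)=c_0\,\frac{k}{1-z+k}+c_1\left(\frac{k}{1-z+k}\right)^2,\qquad c_0,c_1>0,
\]
is the Compound curve used in \cite{chitra}.
The \emph{spread} is $u_t=y_t-\gamma_t$.

\subsection{State Transition}
Agent $i$ has a static, subjective covariance matrix $\mathrm{diag}(1/\alpha_i,1/\beta_i)$.
For a common parameter $\lambda>0$, she minimizes
\[
p^2/\alpha_i+(1-p)^2/\beta_i-\lambda\big(py_t+(1-p)\gamma_t\big)
\]
over $p\in[0,1]$. The solution is $p_i(u_t)$, where
\begin{equation}\label{eq:p}
p_i(u)=0\vee\big((a_i+b_iu)\wedge1\big),\qquad
a_i=\frac{\alpha_i}{\alpha_i+\beta_i},\qquad
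b_i=\frac\lambda2\cdot\frac{\alpha_i\beta_i}{\alpha_i+\beta_i}.
\end{equation}
We call $x_i=(a_i,b_i)\in(0,1)\times(0,\infty)$ her \emph{type}, and we call the list of types a \emph{population}.
In the \emph{random population} of \cite{chitra}, all $\alpha_i$ and $\beta_i$ are independent and exponential, with fixed rates $\staketime$ and $\lendtime$.

By Assumption~\ref{as:int}, agent $i$'s balance grows at the rate $p_iy_t+(1-p_i)\gamma_t-(1-z_t)\gamma_t$.
The supply grows at the rate $z_ty_t$. Subtracting gives
\begin{equation}\label{eq:dyn}
\dot w_i=w_i\,\big(p_i(u_t)-z_t\big)\,u_t,\qquad z_t=\sum_jw_j(t)\,p_j(u_t).
\end{equation}
A \emph{path} is any locally bounded measurable function $u$, together with a solution of \eqref{eq:dyn} from positive initial shares.
Monetary policy, fees, borrowing demand and the lending curve enter \eqref{eq:dyn} only through $u$.
A statement about all paths therefore covers every choice of them, including policies that know the future.
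Conversely, given the demand, a path with $u_t>-\gamma_t$ is produced by the schedule $\rho_t=z_t(\gamma_t+u_t)$.

\section{Formal Properties}\label{sec:formal}
We say that a path is
\begin{itemize}
\item \emph{$\delta$-balanced} if $\delta\le z_t\le1-\delta$ for all large $t$;
\item \emph{pegged} if $\int_0^\infty u_t^2\,dt<\infty$.
\end{itemize}
The lower bound on $z_t$ is the Bounded Size assumption of \cite{chitra}.
The upper bound says that the lending market continues to exist.
Agent $i$ \emph{survives} if $\liminf_tw_i(t)>0$.
We write $f_t$ for the share of the supply that is not held by the two richest agents at time $t$.
When $z_t\ge\delta$, those two agents hold at least $1-f_t/\delta$ of the stake.

We first isolate the property of the random population that we need. Let
\[
h(a)=\frac{a(1-a)}{\staketime a+\lendtime(1-a)},\qquad\text{so that}\qquad
h''(a)=\frac{-2\staketime\lendtime}{(\staketime a+\lendtime(1-a))^3}<0 .
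\]
A population is \emph{generic} if the $a_i$ are distinct and no three types are collinear.
A generic population is \emph{$\epsilon$-regular} if there is a scale $L>0$ such that:
\begin{itemize}
\item[(R1)] $b_i/L\le h(a_i)+\epsilon$ for every agent $i$;
\item[(R2)] for every $a\in[0,1]$, some agent $i$ has $|a_i-a|\le\epsilon$ and $|b_i/L-h(a)|\le\epsilon$.
\end{itemize}

\begin{claim}\label{cl:reg}
For each $\epsilon>0$, the random population is $\epsilon$-regular with probability tending to one as $n\to\infty$.
\end{claim}
This is a routine case of the convergence of a rescaled sample to a limit shape \cite{fisher}.
Our main result is the following phase transition.

\begin{claim}[Peg or duopoly]\label{cl:main}
For each $\delta\in(0,1/4]$ there is $\epsilon(\delta)>0$ such that the following hold for every $\epsilon(\delta)$-regular population and every $\delta$-balanced path.
\begin{enumerate}
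\item If the path is pegged, then all $n$ agents survive.
\item If the path is not pegged, then $\liminf_{t\to\infty}f_t=0$. In particular, at most two agents survive, and $\limsup_{t\to\infty}\max_i\sigma_i(t)\ge1/2$.
\end{enumerate}
\end{claim}
Thus a balanced path that keeps every validator below a third of the stake must be pegged.
A permanent premium for staking is not allowed, and neither is a spread that fluctuates around zero with constant amplitude.
The proof of the second part has three steps.
\begin{itemize}
\item The yield that an agent has forgone is a convex function of her type, whatever the policy has been. As $h$ is strictly concave, two agents can remain rich together only if their types nearly coincide.
\item If one of these nearly identical agents staked everything or nothing, then one pool would be almost empty. So none of them is constrained.
\item Among unconstrained agents, the policy controls only $\int u$ and $\int u^2$. Keeping three agents level would hold both integrals fixed, and the second one diverges.
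\end{itemize}

Claim~\ref{cl:main} produces a sequence of times at which two agents own almost everything.
If the spread does not vanish on average, we can bound the exceptions.

\begin{claim}\label{cl:rate}
Let the population be $\epsilon(\delta)$-regular. Every $\delta$-balanced path with $\liminf_TT^{-1}\int_0^T|u_t|\,dt>0$ satisfies
\[
\int_0^Tf_t\,u_t^2\,dt=O(\log T).
\]
\end{claim}
Here and in the next claim, the implied constant depends on the population and on the path.
The identity of the two richest agents may change over time.

\subsection{Deflationary and Polynomial Monetary Policy}
Suppose that $\rho_t\to0$, as it does for the deflationary and polynomial schedules of \cite{chitra}, and that $k_t\ge k_->0$.
Then an $\epsilon$-regular population with $\epsilon\le\delta/2$ has no $\delta$-balanced path.
Indeed, $z_t\ge\delta$ would give $y_t\to0$, and so $u_t\le-\Gamma(k_-,0)/2$ for large $t$.
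By (R2), some agent has $a_i\le\delta/2$, and by \eqref{eq:dyn} her share would grow without bound.
The favorable conclusion of \cite{chitra} about polynomial inflation therefore does not carry over to agents who compare yields.

\subsection{Exponential and Adaptive Monetary Policy}
We next allow the protocol to revise its rewards in every epoch, and to make them depend on the amount staked.
Let $\mathcal F_m$ be the information available at the integer time $m$, which includes the path so far.

\begin{assumption}[Unpredictable Demand]\label{as:demand}
On $[m,m+1)$, demand equals an $\mathcal F_{m+1}$-measurable value $k_m$ in a fixed interval $[k_-,k_+]\subset(0,\infty)$. Given $\mathcal F_m$, it has a density bounded by a fixed constant.
\end{assumption}

\begin{assumption}[Posted Rewards]\label{as:curve}
On $[m,m+1)$, the staking yield is $y_t=Y_m(t,z_t)$, for a function $Y_m$ determined by $\mathcal F_m$. It is bounded and measurable in $t$. On each interval $[\delta,1]$ with $\delta>0$, it is Lipschitz in $z$, with a constant that depends only on $\delta$.
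\end{assumption}
A deterministic money supply with bounded inflation is the case $Y_m(t,z)=\rho_t/z$.
Boundedness costs nothing, because the spread, and hence inflation, is bounded on a balanced path.
The assumption also covers curves such as $c/\sqrt z$, and controllers that set a bounded inflation rate from past staking and lending data.

\begin{claim}\label{cl:random}
Let the population be $\epsilon(\delta)$-regular, and let Assumptions~\ref{as:demand} and~\ref{as:curve} hold. Almost surely, if the path is $\delta$-balanced, then it is not pegged and
\[
\int_0^Tf_t\,dt=O(\log T).
\]
In that case, for each $\eta>0$, the set of times $t\le T$ with $\max_i\sigma_i(t)<1/2-\eta$ has measure $O(\log T)$.
\end{claim}
If blocks are assigned in proportion to stake, then all agents outside the current top two receive only $O(\log T)$ of the first $T$ epochs' worth of blocks.
The next claim shows that the constant $1/2$ cannot be raised.

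\begin{claim}\label{cl:half}
Let the population be $\epsilon(\delta)$-regular and let $\eta>0$. One can choose
\begin{enumerate}
\item for each $k_0>0$, a constant inflation rate and an interval $[k_-,k_+]$ with $k_0$ in its interior, and
\item for each given interval $[k_-,k_+]$, a fixed Lipschitz reward curve $Y(z)\ge0$,
\end{enumerate}
such that in either case the following holds under Assumption~\ref{as:demand}, from any initial shares. Almost surely, the path is $\delta$-balanced, exactly two agents survive, and $\limsup_t\max_i\sigma_i(t)\le1/2+\eta$.
\end{claim}

\subsection{Pegged Monetary Policy}
The first outcome of Claim~\ref{cl:main} can also be attained.
Let the protocol accept a fixed fraction $z^*=\sum_iw_i(0)a_i$ of the supply as stake, and pay whatever yield clears the market.
The equation $\sum_iw_i(0)p_i(u)=z^*$ has the unique solution $u=0$, so shares never move.
This rule does not need to read the lending rate.
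It escapes Claim~\ref{cl:random} because its reward curve is vertical.
Its inflation rate is $z^*\Gamma(k_t,z^*)$, which is set by borrowers.
In the terms of Weitzman \cite{weitzman}, the protocol fixes a quantity and gives up control of the price.

\section{Relaxing the Hypotheses}\label{sec:relax}
\subsection{Unbalanced Paths}
If the spread is so large that nobody lends, then all shares are constant.
To exclude such cases without restricting the pools, consider the \emph{forgone yield}
\[
F_t=\int_0^t\big[(1-z_s)u_s^++z_su_s^-\big]\,ds .
\]
This is the return lost, per token, by holding tokens in the pool that pays less.
It can grow linearly even if one pool is tiny or is emptied from time to time.
This freedom helps the protocol, but only up to a logarithmic number of survivors.

\begin{claim}\label{cl:log}
For the random population, there are random variables $H^-$ and $H^+$, depending only on the types, with
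\[
\Expect[H^-]=\Omega(\log n),\qquad \Expect[H^+]\le10+12\log_2(n+1),
\]
and with the following properties. Every path with $\liminf_tF_t/t>0$ has at most $H^+$ survivors. Some such path, whose spread is positive and periodic, has at least $H^-$ survivors.
\end{claim}

\subsection{Irregular Populations}
Finally, Claim~\ref{cl:main} does not follow from general position alone.

\begin{claim}\label{cl:example}
For every even $n$ and every constant demand, there are a generic population and a deterministic money supply whose path from equal initial shares is $1/5$-balanced, is not pegged, and has $n$ survivors.
\end{claim}

\section{Conclusions and Future Work}
We have studied whether the reward calibration proposed in \cite{chitra} can be extended from the amount of stake to its distribution.
In our model, with a large random population and unpredictable borrowing demand, a network that keeps a fixed fraction staked cannot have all three of a deterministic money supply, a lending pool of fixed relative size, and a largest validator permanently below a third of the stake.
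With the first two, the best long-run bound on the largest validator is one half.

These statements are asymptotic.
We have not estimated how large $n$ must be or how long concentration takes, and both may be very large for realistic parameters.
The proofs also use Assumption~\ref{as:comp} in an essential way.
With unbonding delays or stale observations, forgone yield need not be convex in an agent's type, and an agent who owns half of the supply might take her effect on yields into account.
It would be useful to know whether these features, or the entry of new agents, change the number of survivors.

\clearpage
\appendix
\section*{Appendix}
\section{Notation}\label{app:notation}
\begin{itemize}
\item We write $\vee$ for maximum, $\wedge$ for minimum, $u^+=u\vee0$ and $u^-=(-u)^+$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\delta$, the population and the path, but not on time.

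\item Agent $i$ is \emph{unconstrained} at $u$ if $p_i(u)=a_i+b_iu$.

\item $U_t=\int_0^tu_s\,ds$, $V_t=\int_0^tu_s^2\,ds$ and $X_t=(U_t,V_t)$.

\item $M=1\vee\max_ib_i$ and $\bar u=1/\min_ib_i$. If $0<z_t<1$, then $|u_t|\le\bar u$.

\item $\bar a_t=\sum_iw_i(t)a_i$. From \eqref{eq:p} and \eqref{eq:dyn},
\begin{equation}\label{eq:abar}
z_t-\bar a_t\text{ has the sign of }u_t,\qquad |z_t-\bar a_t|\le M|u_t|,\qquad \Big|\frac{d\bar a_t}{dt}\Big|\le|u_t| .
\end{equation}

\item For any $x=(a,b)\in(0,1)\times(0,\infty)$, define $p_x$ as in \eqref{eq:p}. Checking the two signs of $u$ gives
\begin{equation}\label{eq:min}
u\,p_x(u)=u^+\wedge(au+bu^2).
\end{equation}
The \emph{regret} of $x$ is $D_t(x)=\int_0^tg_x(u_s)\,ds$, where $g_x(u)=u^+-u\,p_x(u)=(u^+-au-bu^2)^+$.
Thus $D_t$ is convex in $x$, and $0\le g_x(u)\le|u|$.

\item $D_t^*=\min_iD_t(x_i)$. Since $\dot F_t=u_t^+-z_tu_t$, integrating \eqref{eq:dyn} gives
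\begin{equation}\label{eq:w}
w_i(t)=w_i(0)\,e^{F_t-D_t(x_i)}\le Ce^{-(D_t(x_i)-D^*_t)} .
\end{equation}
The inequality holds because an agent of least regret has share at most one.

\item \emph{Scaling.} Replacing $b_i$ by $b_i/L$, $u_t$ by $Lu_{Lt}$ and $w(t)$ by $w(Lt)$ turns paths into paths.

\item \emph{Symmetry.} Replacing $a_i$, $u_t$, $z_t$, $h(a)$ by $1-a_i$, $-u_t$, $1-z_t$, $h(1-a)$ exchanges staking with lending and leaves the shares unchanged.
\end{itemize}

\section{Proof of Claim \ref{cl:reg}}
The types have a joint density, so the population is almost surely generic.
Let $L=\frac\lambda2\log n$ and $\Xi_i=\staketime\alpha_i+\lendtime\beta_i$.
Substituting $\alpha_i=a_i(\alpha_i+\beta_i)$ and $\beta_i=(1-a_i)(\alpha_i+\beta_i)$ gives
\[
b_i/L=h(a_i)\,\Xi_i/\log n .
\]
The variable $\Xi_i$ is a sum of two independent standard exponentials, so $\Prob[\Xi_i>x]=(1+x)e^{-x}$.
It is independent of their ratio, and hence of $a_i$, which has a positive density on $(0,1)$.

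For each $\eta>0$, a union bound gives $\max_i\Xi_i\le(1+\eta)\log n$ with probability tending to one.
For each fixed interval $I\subset[0,1]$ of positive length, the probability that no agent has $a_i\in I$ and $\Xi_i>\log n$ is
\[
\big(1-\Prob[a_1\in I]\,(1+\log n)/n\big)^n\to0 .
\]
Take $\eta\max h\le\epsilon/2$. Cover $[0,1]$ by finitely many intervals of length at most $\epsilon$, on each of which $h$ varies by at most $\epsilon/2$.
The two estimates then give (R1) and (R2). \qed

\section{Proof of Claim \ref{cl:main}}\label{app:main}
By scaling, we take $L=1$.
By restarting the path at a later time, we assume that $z_t\in[\delta,1-\delta]$ for all $t\ge0$.
We will twice use the following observation.
\begin{equation}\label{eq:interior}
\text{If }\sum_{j\in N}w_j\ge1-\tfrac\delta2,\text{ then some }j\in N\text{ has }p_j\le1-\tfrac\delta2\text{ and some }j'\in N\text{ has }p_{j'}\ge\tfrac\delta2 .
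\end{equation}
Otherwise $z_t$ or $1-z_t$ would exceed $(1-\delta/2)^2>1-\delta$.

\subsection*{Covered types}
Call a point $x=(a,b)\in(0,1)\times(0,\infty)$ \emph{covered} if there are agents $j$ and $m$ with
\[
a_j\le a\le a_m,\qquad \frac{b_j}{1-a_j}\ge\frac b{1-a},\qquad \frac{b_m}{a_m}\ge\frac ba .
\]
The point need not be the type of an agent.

\begin{lemma}\label{lem:cover}
If $x$ is covered, then $D_t(x)\ge D^*_t$ for all $t$.
\end{lemma}
\begin{proof}
Splitting the integral according to the sign of $u$ gives
\begin{equation}\label{eq:split}
D_t(a,b)=(1-a)\,\varphi_+\Big(\frac b{1-a}\Big)+a\,\varphi_-\Big(\frac ba\Big),\qquad
\varphi_\pm(q)=\int_0^tu_s^\pm(1-qu_s^\pm)^+\,ds .
\end{equation}
Both $\varphi_+$ and $\varphi_-$ are nonincreasing.
Put $P_+=\varphi_+(b/(1-a))$ and $P_-=\varphi_-(b/a)$.
The two conditions on $j$ imply $b_j/a_j\ge b/a$, so $D_t(x_j)\le(1-a_j)P_++a_jP_-$.
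Likewise $D_t(x_m)\le(1-a_m)P_++a_mP_-$.
As $a$ lies between $a_j$ and $a_m$, one of these two bounds is at most $(1-a)P_++aP_-=D_t(x)$.
\end{proof}

\subsection*{Choice of constants}
We choose $\kappa$, $r$, $d$ and $\epsilon$ in this order. They depend only on $\delta$ and $h$.

Choose $\kappa\in(0,\delta/8]$ so that $h$ is strictly increasing on $[0,4\kappa]$ and strictly decreasing on $[1-4\kappa,1]$.
Let $h_\kappa>0$ be the minimum of $h$ on $[\kappa,1-\kappa]$.
Choose $r>0$ with
\begin{equation}\label{eq:r}
r\le\kappa\wedge\frac{h_\kappa}4,\qquad 2r\Big(1+\frac2{h_\kappa}\Big)<\frac\delta2,\qquad
2r\le\big(h(3\kappa)-h(\kappa)\big)\wedge\big(h(1-3\kappa)-h(1-\kappa)\big).
\end{equation}
Call two points \emph{close} if they differ by at most $r$ in each coordinate and both satisfy $|b-h(a)|\le r$.
Note that a point is close to itself only if it lies near the graph of $h$.
Two agents are close if their types are.

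There is $d>0$ with the following property: if two points of the set $\{0\le a\le1,\ 0\le b\le h(a)+d\}$ are not close, then their midpoint $(a,b)$ satisfies $b<h(a)-2d$.
Otherwise, take a convergent sequence of counterexamples with $d\to0$.
The two limit points lie on or below the graph of $h$, and their midpoint lies on or above it.
By strict concavity, they are the same point of the graph.
The counterexamples are then eventually close, which is a contradiction.

Finally, choose $\epsilon=\epsilon(\delta)\le d\wedge(\delta/2)$ so small that, in an $\epsilon$-regular population, every point with $0<b\le h(a)-d$ is covered.
To see that this is possible, note that $a$ ranges over a compact subset of $(0,1)$.
Apply (R2) at $a-\epsilon$ and $a+\epsilon$ to get agents $j$ and $m$ with $a_j\le a\le a_m$.
As $\epsilon\to0$, the ratios $b_j/(1-a_j)$ and $b_m/a_m$ tend uniformly to $h(a)/(1-a)$ and $h(a)/a$.
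These exceed $b/(1-a)$ and $b/a$ by at least $d$.

Together with (R1), these choices give
\begin{equation}\label{eq:mid}
\text{if $i$ and $j$ are not close, then every point sufficiently near }\tfrac12(x_i+x_j)\text{ is covered.}
\end{equation}
This includes the case $i=j$.
By (R2), we also have $\min_ia_i\le\delta/2$ and $\max_ia_i\ge1-\delta/2$.

\subsection*{Rich agents are close}
Let $E_i(t)$ be the regret that agent $i$ would have saved by doubling $b_i$:
\begin{equation}\label{eq:E}
E_i(t)=D_t(a_i,b_i)-D_t(a_i,2b_i)=\int_0^t\big(b_iu_s^2\wedge g_{x_i}(u_s)\big)\,ds .
\end{equation}

\begin{lemma}\label{lem:close}
If $i$ and $j$ are not close, where possibly $i=j$, then $w_i(t)w_j(t)\le Ce^{-cE_i(t)}$ for all $t$.
\end{lemma}
\begin{proof}
By \eqref{eq:mid}, the point $\frac{1-\theta}2(x_i+x_j)+\theta(a_i,2b_i)$ is covered for some fixed $\theta\in(0,1)$.
Lemma~\ref{lem:cover} and convexity give
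\[
D^*_t\le\frac{1-\theta}2\big(D_t(x_i)+D_t(x_j)\big)+\theta\big(D_t(x_i)-E_i(t)\big).
\]
Hence $\theta E_i(t)\le(D_t(x_i)-D^*_t)+(D_t(x_j)-D^*_t)$. Now apply \eqref{eq:w} to $i$ and to $j$.
\end{proof}

\subsection*{Exclusion within a cluster}
Let $N_i$ be the set of agents close to $i$.
Call $i$ \emph{central} if $i\in N_i$ and $a_i\in[\kappa,1-\kappa]$.

\begin{lemma}\label{lem:window}
There is $c_*>0$, depending only on the population, with the following property. Let $i$ be central, let $\Vert X_t-X_s\Vert_1\le K$ for all $t\in[s,s']$, and suppose that
\[
\xi:=e^{MK}\sum_{j\notin N_i}\frac{w_j(s)}{w_i(s)}\le\frac\delta4 .
\]
Then there is a list of at most $n^3$ points $q\in\R^2$ such that
\[
f_t\le\xi+\sum_qe^{-c_*\Vert X_t-q\Vert_1}\qquad\text{for all }t\in[s,s'].
\]
\end{lemma}
\begin{proof}
We first show that all agents of $N_i$ are unconstrained whenever they hold at least $1-\delta/2$ of the supply.
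By \eqref{eq:interior}, there are $j,j'\in N_i$ with $a_j+b_ju\le1-\delta/2$ and $a_{j'}+b_{j'}u\ge\delta/2$.
Every $m\in N_i$ has $b_m\ge h_\kappa-2r\ge h_\kappa/2$, so these two inequalities give $|u|\le2/h_\kappa$.
The numbers $a_m+b_mu$, for $m\in N_i$, therefore differ from one another by at most $2r(1+2/h_\kappa)<\delta/2$.
So all of them lie in $(0,1)$.

Next, as long as $i$ is unconstrained, \eqref{eq:min} gives, for every agent $j$,
\[
\frac d{dt}\log\frac{w_j}{w_i}\le(a_j-a_i)u_t+(b_j-b_i)u_t^2 .
\]
The integral of the right side from $s$ to any $t\le s'$ is at most $MK$.
Hence the share held outside $N_i$ is at most $\xi\le\delta/4$ up to the first time in $[s,s']$ at which it reaches $\delta/2$.
By continuity, there is no such time.
Throughout $[s,s']$, this share is thus at most $\xi$, and all agents of $N_i$ are unconstrained.

Take three distinct agents $j,l,m\in N_i$.
On $[s,s']$, the vector $(\log(w_j/w_l),\log(w_m/w_l))$ is an affine function of $X_t$.
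Its linear part has rows $x_j-x_l$ and $x_m-x_l$, and is invertible because the population is generic.
Let $q$ be the zero of this affine function.
One of the two logarithms has absolute value at least $c_*\Vert X_t-q\Vert_1$, where $c_*$ can be taken the same for all triples.
As shares are at most one, the poorest of the three agents holds at most $e^{-c_*\Vert X_t-q\Vert_1}$.
Every member of $N_i$ other than its two richest is the poorest in a triple with those two.
Summing over triples gives the bound.
\end{proof}

\subsection*{Pegged paths}
Suppose that $V_\infty<\infty$.
Since $|u\,p_i(u)-a_iu|\le b_iu^2$, each ratio $w_i(t)/w_j(t)$ is within a constant factor of $e^{(a_i-a_j)U_t}$.
If $U_t$ is larger than a suitable constant, then $\bar a_t$ is so near $\max_ia_i$ that $\bar a_t>1-\delta\ge z_t$.
In that case $u_t<0$ by \eqref{eq:abar}.
So $U_t$ is bounded above, and by symmetry it is bounded below.
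All ratios of shares are therefore bounded, and every agent survives.

\subsection*{Unpegged paths}
Suppose that $V_\infty=\infty$. Call agent $i$ \emph{active} if $E_i(t)\to\infty$.

\paragraph{Step 1.}
Let $Q$ be the set of times at which inactive agents hold at least $1-\delta/2$ of the supply.
We show that $\int_Qu_t^2\,dt<\infty$.
For $t\in Q$, \eqref{eq:interior} gives an inactive agent $j$ who keeps at least $\delta/2$ of her wealth in the pool that pays less.
For this agent, $g_{x_j}(u_t)\ge\delta|u_t|/2\ge\delta u_t^2/(2\bar u)$.
By \eqref{eq:E}, $u_t^2\le C\sum_{j\text{ inactive}}\dot E_j(t)$ for almost all $t\in Q$, and the right side is integrable.

\paragraph{Step 2.}
We show that some active central agent $i$ has $\limsup_tw_i(t)>0$.
Suppose not, and consider a large time $t\notin Q$.
Some active agent $i$ has $w_i(t)\ge\delta/(2n)$.
By Lemma~\ref{lem:close}, $i\in N_i$, and the agents outside $N_i$ hold a share $o(1)$.
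By supposition $i$ is not central, so $a_i\notin[\kappa,1-\kappa]$.
As $r\le\kappa$, we conclude that
\begin{equation}\label{eq:edge}
\bar a_t\notin[3\kappa,1-3\kappa]\qquad\text{for all large }t\notin Q .
\end{equation}
By Step 1, there are arbitrarily large times outside $Q$.
By symmetry, we may assume that $\bar a_t<3\kappa$ at arbitrarily large times.

Whenever $\bar a_t\le4\kappa\le\delta/2$, \eqref{eq:abar} gives $u_t\ge\delta/(2M)$.
Each passage of $\bar a_t$ from $3\kappa$ to $4\kappa$ contains an interval on which $\bar a_t$ stays in $[3\kappa,4\kappa]$ and rises by $\kappa$.
On this interval $\int|u|\ge\kappa$, and so $\int u^2\ge\kappa\delta/(2M)$.
By \eqref{eq:edge}, all late intervals of this kind lie in $Q$, so Step 1 allows only finitely many passages.
Hence $\bar a_t\le4\kappa$ and $u_t\ge\delta/(2M)$ for all large $t$.
An agent with $a_j\ge1-\delta/2$ then has $\frac d{dt}\log w_j\ge\delta^2/(4M)$ for all large $t$.
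This contradicts $w_j\le1$.

\paragraph{Step 3.}
Take $i$ from Step 2, and a sequence of times $s\to\infty$ along which $w_i(s)$ is bounded away from zero.
Fix $K>0$.
By Lemma~\ref{lem:close}, the quantity $\xi$ of Lemma~\ref{lem:window} tends to zero along this sequence.
Let $s'>s$ be the first time with $\Vert X_{s'}-X_s\Vert_1=K$, which exists because $V_\infty=\infty$, and apply Lemma~\ref{lem:window}.

On $[s,s']$, the distance $\Vert X_t-X_s\Vert_1$ takes every value in $[0,K]$.
The values within $K/(4n^3)$ of one of the numbers $\Vert q-X_s\Vert_1$ form a set of measure at most $K/2$.
So at some time $t\in[s,s']$, we have $\Vert X_t-q\Vert_1\ge K/(4n^3)$ for every $q$ in the list.
Letting $s\to\infty$ gives
\[
\liminf_{t\to\infty}f_t\le n^3e^{-c_*K/(4n^3)} .
\]
As $K$ is arbitrary, $\liminf_tf_t=0$.
Three survivors would keep $f_t$ bounded away from zero, so there are at most two.
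Finally, $\max_i\sigma_i(t)\ge(1-f_t/\delta)/2$. \qed

\section{Proof of Claim \ref{cl:rate}}
We keep the normalizations and constants of Appendix~\ref{app:main}.
By \eqref{eq:w} and balance,
\[
D_t(x_i)\ge F_t+\log w_i(0)\ge\delta\int_0^t|u_s|\,ds+\log w_i(0)\ge ct
\]
for large $t$.
Since $g_{x_i}(u_s)\le|u_s|\le\bar u$, the integrand in \eqref{eq:E} is at least $c\,g_{x_i}(u_s)^2$.
The Cauchy--Schwarz inequality gives $E_i(t)\ge cD_t(x_i)^2/t\ge ct$, for every agent and all large $t$.

Call a richest agent a \emph{leader}. A leader holds at least $1/n$ of the supply.
By Lemma~\ref{lem:close}, there is $c_2>0$ such that, for large $t$, every leader $i$ satisfies
\begin{equation}\label{eq:leader}
i\in N_i,\qquad\sum_{j\notin N_i}\frac{w_j(t)}{w_i(t)}\le e^{-c_2t}.
\end{equation}
In particular, for large $t$, any two simultaneous leaders are close, and every leader $i$ has $|\bar a_t-a_i|\le2\kappa$.

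\paragraph{Leaders are eventually central.}
There are arbitrarily large times $t_0$ with $\bar a_{t_0}\ge\delta$.
Otherwise $u_t>0$ for all large $t$, by \eqref{eq:abar}.
An agent with $a_j\ge1-\delta/2$ would then have $\frac d{dt}\log w_j\ge\delta|u_t|/2$, which is impossible because $\int|u|=\infty$.
Fix such a time $t_0$, large enough that \eqref{eq:leader} and its consequences hold from then on.
The leaders at $t_0$ have $a_j\ge6\kappa$.

Suppose that at some $t>t_0$ a leader $i$ has $a_i<\kappa$.
Let $s$ be the last time in $[t_0,t]$ at which some leader $j$ has $a_j\ge3\kappa$.
Agents $i$ and $j$ are not close, so $i$ is not a leader at $s$.
Thus $s<t$ and $w_j(s)>w_i(s)$.

All leaders during $(s,t]$ have first coordinate less than $3\kappa$.
Hence $\bar a<5\kappa<\delta$ and $u>0$ on that interval.
By continuity, one of these leaders is also a leader at $s$, and so is close to $j$.
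This gives $a_j\le4\kappa$.
By \eqref{eq:r} and the monotonicity of $h$ on $[0,4\kappa]$,
\[
b_j\ge h(3\kappa)-r\ge h(\kappa)+r\ge b_i .
\]
As also $a_j>a_i$, we have $p_j(u)\ge p_i(u)$ for $u>0$.
So $w_j/w_i$ is nondecreasing on $[s,t]$, and $i$ is not a leader at $t$. This is a contradiction.
The symmetric argument excludes late leaders with $a_i>1-\kappa$.

\paragraph{Summing over windows.}
Let $\theta=c_2/(2M(\bar u+\bar u^2))$.
For large $s$, apply Lemma~\ref{lem:window} on $[s,(1+\theta)s]$, with $i$ a leader at time $s$ and $K=(\bar u+\bar u^2)\theta s$.
By \eqref{eq:leader}, $\xi\le e^{-c_2s/2}$.
Since $\Vert X_t-q\Vert_1\ge|V_t-q_2|$ and $dV_t=u_t^2\,dt$,
\[
\int_s^{(1+\theta)s}f_tu_t^2\,dt\le\theta s\,\bar u^2e^{-c_2s/2}+n^3\int_\R e^{-c_*|v|}\,dv\le C .
\]
Apart from a fixed initial segment, $[0,T]$ is covered by $O(\log T)$ such windows. \qed

\section{Proof of Claim \ref{cl:random}}
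We use a standard supermartingale estimate.
If $\chi_m\in[0,1]$ is $\mathcal F_{m+1}$-measurable, then almost surely
\begin{equation}\label{eq:mart}
\sum_{m<T}\Expect[\chi_m\mid\mathcal F_m]\le2\sum_{m<T}\chi_m+O(1).
\end{equation}
Indeed, $e^{-x}\le1-x/2$ on $[0,1]$, so $\exp\sum_{m<T}\big(\frac12\Expect[\chi_m\mid\mathcal F_m]-\chi_m\big)$ is a nonnegative supermartingale.
It is therefore almost surely bounded.

\begin{lemma}\label{lem:noise}
Let Assumptions~\ref{as:demand} and~\ref{as:curve} hold, for any population, and let $\delta\in(0,1/2)$. There are $\mathcal F_{m+1}$-measurable indicators $I_m$ with $\Expect[I_m\mid\mathcal F_m]\ge1/2$ such that, if the path is $\delta$-balanced, then $\int_m^{m+1}|u_t|\,dt\ge cI_m$ for all large $m$. Consequently, almost surely, if the path is $\delta$-balanced then $\liminf_TT^{-1}\int_0^T|u_t|\,dt>0$.
\end{lemma}
\begin{proof}
Let $\hat z_m$ be the point of $[\delta,1-\delta]$ nearest to $\bar a_m$, and put
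\[
\Delta_m=\left|\int_m^{m+1}Y_m(t,\hat z_m)\,dt-\Gamma(k_m,\hat z_m)\right| .
\]
Everything here except $k_m$ is determined by $\mathcal F_m$.
The derivative $\partial_k\Gamma$ is bounded away from zero on $[k_-,k_+]\times[\delta,1-\delta]$, and $k_m$ has a bounded conditional density.
So there is a fixed $\theta>0$ with $\Prob[\Delta_m\le\theta\mid\mathcal F_m]\le1/2$.
Let $I_m$ be the indicator of $\Delta_m>\theta$.

Suppose that $z_t\in[\delta,1-\delta]$ on $[m,m+1)$, and put $v_m=\int_m^{m+1}|u_t|\,dt$.
By \eqref{eq:abar},
\[
|z_t-\hat z_m|\le|z_t-\bar a_m|\le M|u_t|+v_m .
\]
We have $u_t=Y_m(t,z_t)-\Gamma(k_m,z_t)$, and both terms are uniformly Lipschitz in $z$.
Integrating over the epoch gives $\Delta_m\le Cv_m$, so $v_m\ge cI_m$.
The last statement follows from \eqref{eq:mart} with $\chi_m=I_m$.
\end{proof}

Now work on the event that the path is $\delta$-balanced, and discard a null set.
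By Lemma~\ref{lem:noise} and the Cauchy--Schwarz inequality, the path is not pegged. It also satisfies the hypothesis of Claim~\ref{cl:rate}.
For large $m$, no share changes by a factor of more than $e^{\bar u}$ during $[m,m+1]$, so neither does $f_t$.
Hence
\[
\int_m^{m+1}f_tu_t^2\,dt\ge e^{-\bar u}f_m\left(\int_m^{m+1}|u_t|\,dt\right)^2\ge cf_mI_m .
\]
Claim~\ref{cl:rate} gives $\sum_{m<T}f_mI_m=O(\log T)$.
By \eqref{eq:mart} with $\chi_m=f_mI_m$, we get $\sum_{m<T}f_m=O(\log T)$, and so $\int_0^Tf_t\,dt=O(\log T)$.
Finally, at large times, $\max_i\sigma_i(t)<1/2-\eta$ implies $f_t>2\eta\delta$.
Markov's inequality bounds the measure of such times. \qed

\section{Proof of Claim \ref{cl:half}}
\paragraph{The two survivors.}
Label the agents so that $x_1x_2$ is the edge of the upper convex hull of the types with $a_1\le1/2<a_2$.
If a point $(a,b)$ is covered by agents $j$ and $m$, then $b_j\ge b$ and $b_m\ge b$, so the point lies on or below the upper hull.
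Points just above the midpoint of $x_1x_2$ are therefore not covered.
By \eqref{eq:mid}, agents $1$ and $2$ are close after scaling.
Hence $[a_1,a_2]\subset[1/2-r,1/2+r]\subset[\delta,1-\delta]$.

Since the $a_i$ are distinct, there is $u_0>0$ such that, for $|u|\le u_0$, all agents are unconstrained and the numbers $p_i(u)$ are in the same order as the $a_i$.
Let
\[
z^\circ=\frac{2a_1a_2}{a_1+a_2},\qquad J=(z^\circ-2\theta,\,z^\circ+2\theta),
\]
where $\theta>0$ is so small that the closure of $J$ lies in $(a_1,a_2)$ and $3\theta\bar u<u_0$.

\paragraph{The policy.}
In the first case, take the inflation rate $\rho=z^\circ\Gamma(k_0,z^\circ)$, so that $Y(z)=\rho/z$, and take a sufficiently short interval around $k_0$.
In the second case, take $Y(z)=(c_0+c_1)(z^\circ+\theta-z)^+/\theta$.
In both cases, for every $k\in[k_-,k_+]$, the function $Y(z)-\Gamma(k,z)$ is strictly decreasing, positive at $z^\circ-\theta$ and negative at $z^\circ+\theta$.

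The spread solves $u=Y(z)-\Gamma(k,z)$ with $z=\sum_iw_ip_i(u)$.
The right side is continuous and nonincreasing in $u$, so there is a unique solution, and it is locally Lipschitz in $w$.
The path is thus well defined. By \eqref{eq:abar},
\begin{equation}\label{eq:sign}
u_t\ge0\ \Rightarrow\ \bar a_t\le z_t\le z^\circ+\theta,\qquad\qquad
u_t\le0\ \Rightarrow\ z^\circ-\theta\le z_t\le\bar a_t .
\end{equation}
In particular, $z_t$ always lies in $[\min_ia_i,\max_ia_i]$.
Lemma~\ref{lem:noise}, with a smaller $\delta$, shows that almost surely $\int|u|=\int u^2=\infty$.
We work on this event.

\paragraph{The mean $\bar a_t$ enters $J$ and stays there.}
Suppose that $\bar a_t\le z^\circ-2\theta$ for all $t$.
By \eqref{eq:sign}, $u_t>0$ and $\frac d{dt}\log w_2\ge(a_2-z^\circ-\theta)u_t$, so $w_2$ is unbounded.
Agent $1$ similarly excludes $\bar a_t\ge z^\circ+2\theta$ for all $t$.
By continuity, $\bar a_t$ enters $J$.

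While $\bar a_t\in J$, \eqref{eq:sign} gives $z_t\in J$ and $|z_t-\bar a_t|\le3\theta$.
Also $|z_t-\bar a_t|\ge(|u_t|\wedge u_0)/\bar u$, so $|u_t|\le3\theta\bar u<u_0$.
It follows that
\[
\frac{d\bar a_t}{dt}=\frac{u_t}2\sum_{i,j}w_iw_j(a_i-a_j)\big(p_i(u_t)-p_j(u_t)\big)
\]
is a nonnegative multiple of $u_t$.
By \eqref{eq:sign}, this derivative is nonpositive when $\bar a_t>z^\circ+\theta$ and nonnegative when $\bar a_t<z^\circ-\theta$.
So $\bar a_t$ never leaves $J$, and the path is $\delta$-balanced.

\paragraph{The limit.}
From then on all agents are unconstrained, so $w_i(t)$ is proportional to $C_ie^{x_i\cdot X_t}$ for constants $C_i>0$.
Let $w^*$ be any limit point of $w(t)$.
As $V_t\to\infty$, we may pass to a subsequence on which $X_t/\Vert X_t\Vert_1$ tends to a vector $\nu$ with $\nu_2\ge0$.
Then $w^*$ is supported on the agents that maximize $x_i\cdot\nu$.
They form a vertex or an edge of the upper hull.
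Since $\sum_iw^*_ia_i$ lies strictly between $a_1$ and $a_2$, the support is exactly $\{1,2\}$.
Moreover,
\[
w_1^*=\frac{a_2}{a_1+a_2}+O(\theta),\qquad w_2^*=\frac{a_1}{a_1+a_2}+O(\theta),
\]
with constants that depend only on the population.
We also have $p_i(u_t)=a_i+O(\theta)$ and $z_t=z^\circ+O(\theta)$.
So all limit points of $\sigma_1$ and $\sigma_2$ equal $1/2+O(\theta)$, and the other shares tend to zero.
Taking $\theta$ small proves the claim. \qed

\section{Proof of Claim \ref{cl:log}}
\subsection*{Upper bound}
For a type $x=(a,b)$, let $A=(1-a)/b$ and $B=a/b$, so that it stakes everything when $u\ge A$ and nothing when $u\le-B$. Then
\begin{equation}\label{eq:AB}
(A+B)\,g_x(u)=u^+(A-u^+)^++u^-(B-u^-)^+ .
\end{equation}
Take a path with $\liminf_tF_t/t>0$, and define
\[
\Phi_t(A)=\frac1t\int_0^tu_s^+(A-u_s^+)^+ds-\frac{F_t}tA,\qquad
\Psi_t(B)=\frac1t\int_0^tu_s^-(B-u_s^-)^+ds-\frac{F_t}tB
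\]
on $[0,\ell]$, where $\ell=\max_i(A_i\vee B_i)$.
We have $\dot F_t=\sum_iw_ig_{x_i}(u_t)\le\ell$.
So these convex functions are uniformly Lipschitz, and they vanish at zero.
Along a sequence $t\to\infty$, they converge to convex functions $\Phi$ and $\Psi$.
By \eqref{eq:w} and \eqref{eq:AB},
\[
\Phi_t(A_i)+\Psi_t(B_i)=\frac{A_i+B_i}t\,\log\frac{w_i(0)}{w_i(t)} .
\]
Thus $\Phi(A_i)+\Psi(B_i)\ge0$ for every agent, with equality for survivors.

Let $A^*$ and $B^*$ minimize $\Phi$ and $\Psi$.
Since $\Phi(A)\le A^2/4-cA$, and likewise for $\Psi$, both minima are negative.
So for a survivor $i$, at least one of the inequalities $\Phi(A^*)\le\Phi(A_i)$ and $\Psi(B^*)\le\Psi(B_i)$ is strict.
By convexity, $\Phi(A)+\Psi(B)<0$ on the open axis-parallel rectangle with corners $(A^*,B^*)$ and $(A_i,B_i)$.
This rectangle therefore contains no agent.

Almost surely the $A_i$ are distinct, and so are the $B_i$.
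Hence at most two agents have $A_i=A^*$ or $B_i=B^*$.
Every other survivor lies in one of the four open quadrants at $(A^*,B^*)$.
List the agents in that quadrant in increasing order of $|A_j-A^*|$.
Since her rectangle is empty, the survivor is a record minimum of $|B_j-B^*|$ in this list.

As $(A^*,B^*)$ varies, each list is specified by one of four orientations and by two rank thresholds.
There are at most $4(n+1)^2$ such specifications.
Let $G$ be the largest number of records among them, and set $H^+=2+4G$.
Since $A_i=2/(\lambda\alpha_i)$ and $B_i=2/(\lambda\beta_i)$, the two rankings are independent and uniform.
For a fixed specification, given the length $N$ of the list, the relative order of its entries is therefore uniform.
In a uniformly random order, the $j$th entry is a record with probability $1/j$, independently for different $j$ \cite{renyi}.
So $2$ to the power of the number of records has conditional mean $\prod_{j\le N}(1+1/j)\le n+1$.
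By Jensen's inequality,
\[
\Expect[G]\le\log_2\Expect[2^G]\le\log_2\big(4(n+1)^3\big),
\]
which gives the stated bound on $\Expect[H^+]$.

\subsection*{Lower bound}
Multiplying all $\alpha_i$ and $\beta_i$ by $\staketime$, and then scaling, we may assume that $b_i/(1-a_i)=\alpha_i$, that $\alpha_i$ has rate $1$, and that $\beta_i$ has rate $\tau=\lendtime/\staketime$.
Put $v_i=1-a_i$ and
\[
\varphi(q)=\max_j\frac{(1+\alpha_j-q)^+}{v_j},\qquad q\ge0 .
\]
This function is convex, piecewise linear and eventually zero.
It can therefore be written as a finite sum $\sum_lt_lu_l(1-qu_l)^+$ with $t_l,u_l>0$, where the numbers $1/u_l$ are its breakpoints.
Let the spread be periodic, and equal to $u_l$ for a time $t_l$ in each period.

By \eqref{eq:split}, the regret of agent $i$ grows by $v_i\varphi(\alpha_i)\ge1$ in each period.
Equality holds unless some agent $j$ \emph{blocks} $i$, meaning that $v_j<v_i(1+\alpha_j-\alpha_i)$.
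Let $H^-$ be the number of unblocked agents.
Summing the identity in \eqref{eq:w} over agents gives $F_t\ge D^*_t$.
So $F_t$ grows at least linearly, and $D_t(x_i)-F_t$ is bounded above for each unblocked $i$.
By \eqref{eq:w}, all unblocked agents survive.

It remains to estimate $\Expect[H^-]$. From here on, constants depend only on $\tau$.
For $y>0$, we have $\Prob[v_j<y\mid\alpha_j]\le2(1+\tau\alpha_j)y$.
This is trivial for $y>1/2$, and for $y\le1/2$ the event implies $\beta_j<2\alpha_jy$.
Condition on $\alpha_i\ge1$ and on $\beta_i$.
Writing $\alpha_j=\alpha_i+x$, the probability that a given $j\ne i$ blocks $i$ is at most
\[
2v_ie^{-\alpha_i}\int_{-1}^\infty\big(1+\tau(\alpha_i+x)\big)(1+x)e^{-x}\,dx\le C_0\,\alpha_iv_ie^{-\alpha_i}\le C_0\,\beta_ie^{-\alpha_i}.
\]
So if $\beta_i\le e^{\alpha_i}/(2C_0n)$, then $i$ is unblocked with probability at least $1/2$.
For $\alpha\le\log n$, we have $\Prob[\beta_i\le e^\alpha/(2C_0n)]\ge ce^\alpha/n$. Therefore
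\[
\Expect[H^-]\ge\frac n2\int_1^{\log n}e^{-\alpha}\,\frac{ce^\alpha}n\,d\alpha=\frac c2(\log n-1).
\]
This completes the proof. \qed

\section{Proof of Claim \ref{cl:example}}
We specify types by their thresholds $A$ and $B$, so that $(a,b)=(B,1)/(A+B)$.
Give half of the agents thresholds $(A,B)=(2+2s-s^3,\,s)$, and give the other half thresholds $(s,\,2+2s-s^3)$.
Each agent has her own parameter $s\in(0,1)$.
A line in the $(a,b)$ plane meets each of these two arcs at no more than three parameter values.
We can therefore choose the parameters one at a time so that the population is generic.

Let $u_t$ sweep from $-1$ to $1$ at constant speed, and repeat this periodically.
By \eqref{eq:AB}, an agent in the first half accumulates regret at the average rate
\[
\frac1{2(A+B)}\left(\int_0^1u(A-u)\,du+\int_0^su(s-u)\,du\right)
=\frac{A/2-1/3+s^3/6}{2(2+3s-s^3)}=\frac16 .
\]
By symmetry, the rate is the same in the second half.
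So all shares return to $1/n$ after each period, and every agent survives.
The path is clearly not pegged.

If the period is short, then each half always holds at least $2/5$ of the supply.
Agents in the first half have $A\ge B+2$, so they always lend at least a fraction $(A-1)/(A+B)\ge1/2$ of their wealth.
Likewise, agents in the second half always stake at least half of theirs.
Hence $1/5\le z_t\le4/5$.

Finally, let $k$ be the constant demand, and scale the example so that $|u_t|\le\Gamma(k,0)/2$.
The path is then produced by the positive, deterministic inflation schedule $\rho_t=z_t(\Gamma(k,z_t)+u_t)$. \qed

\end{document}
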